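\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\title{On recognising Gaussian entries from the law of a random determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge2$ we construct non-Gaussian distributions for which the determinant of an $n\times n$ matrix with i.i.d.\ entries has exactly the same law as for standard Gaussian entries. We do the same for the Gram determinant of an $n\times p$ matrix with $p\le n$. Such distributions are necessarily asymmetric, and none of them works for square matrices of two different sizes that are both at least five.
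\end{abstract}

\tableofcontents

\section{Introduction}
Let $X$ be a real random variable with moments $m_r=\E X^r$ and central moments $\mu_r$. Fill an $n\times n$ matrix $A$ and an $n\times p$ matrix $U$, where $1\le p\le n$, with independent copies of $X$. In the notation of Beck \cite{Beck}, for even $k$,
\begin{equation}
f_k(n)=\E(\det A)^k,\qquad f_k(n,p)=\E\det(U^TU)^{k/2},\qquad F_k(t)=\sum_{n=0}^\infty\frac{t^n}{(n!)^2}f_k(n).
\end{equation}
When $X$ is standard normal, the whole law is known \cite{Muirhead}:
\begin{equation}\label{Wilks}
\det(U^TU)\overset{d}{=}\chi^2_n\,\chi^2_{n-1}\cdots\chi^2_{n-p+1},
\end{equation}
with independent factors. We are interested in the converse. Does \eqref{Wilks} force the entries to be Gaussian?

\begin{definition}[Impostors]
We call $X$ an \textbf{$(n,p)$-impostor} if \eqref{Wilks} holds although $X$ is not standard normal.
\end{definition}

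\begin{itemize}
\item For $p=1$, only $|X|$ matters and impostors are easy to find. For $p\ge2$, the signs of the entries matter as well.
\item For $p=n\ge2$, an exchange of two rows shows that $\det A$ is symmetric. Then \eqref{Wilks} says that $\det A$ has the law of the Gaussian determinant.
\end{itemize}

We have not found this question in the literature. Three lines of work come close to it.
\begin{enumerate}
\item \emph{Exact moments.} Fortet's formula \cite{Fortet} reads
\begin{equation}\label{Fortet}
f_2(n)=n!\,(\mu_2+nm_1^2)\,\mu_2^{n-1}.
\end{equation}
For symmetric entries, $f_4(n)$ is due to Nyquist, Rice and Riordan \cite{NRR} and $f_4(n,p)$ to Dembo \cite{Dembo}. Beck \cite{Beck} removed the symmetry assumption from both, and Beck, Lv and Potechin \cite{BLP1,BLP2} obtained $f_6(n)$. It is the asymmetric terms of \cite{Beck} that suggest our question. Matching $f_2$ and $f_4$ to their Gaussian values puts only two conditions on $m_1,\mu_2,\mu_3,\mu_4$, and each further even moment brings one condition and two parameters. This count does not tell us whether a probability distribution solves the whole system.

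\item \emph{Universality.} As $n\to\infty$, the normalised $\log|\det A|$ has the same limit law for a wide class of centered entries \cite{NV,BPZ}. These results do not concern exact laws at a fixed size.

\item \emph{The sample variance.} Kagan, Linnik and Rao \cite[p.~466]{KLR} asked whether a chi-square sample variance forces normality. Ruben \cite{Ruben1} proved that it does for symmetric distributions. Ruben \cite{Ruben2} and Bondesson \cite{Bondesson} proved that it does if two sample sizes are used. Their results are the model for Theorem \ref{ThmRigid} below. In the free analogue, Ejsmont and Lehner \cite{EL} found that the odd cumulants are not determined.
\end{enumerate}

\subsection*{Main results}
Impostors exist for every shape, and they form an infinite-dimensional family near the Gaussian. Write $\varphi$ for the standard normal density.

\begin{theorem}\label{ThmExist}
Let $n\ge2$ and $1\le p\le n$. Take any nonzero real $\eta\in C_c^\infty(0,\infty)$ and put
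\[
h(x)=\int_0^\infty e^{-\lambda x^2/2}\eta(\lambda)\,d\lambda .
\]
For every sufficiently small $\eps\ne0$ there is an even continuous function $v_\eps$, with $\sup|v_\eps|=O(\eps^2)$, such that
\begin{equation}
\varphi(x)\bigl(1+\eps\,xh(x)+v_\eps(x)\bigr)
\end{equation}
is the density of an $(n,p)$-impostor.
\end{theorem}

\begin{corollary}\label{CorMom}
For such $n,p$ and every sufficiently small $\eps\neq0$, there is an $(n,p)$-impostor with $(m_1,m_2,m_3,m_4)=(0,1,\eps,3)$ whose density is $\varphi(x)(1+O(\eps))$ uniformly in $x$.
\end{corollary}

\begin{example}[A positive impostor]
Urbanik's semigroup (see \cite{BL}) contains a positive random variable with $\E X^s=\Gamma(1+s)^{1/2}$ for $s\ge0$. For it, $X_{11}X_{22}$ and $X_{12}X_{21}$ are independent $\operatorname{Exp}(1)$ variables. Their difference has the characteristic function $1/(1+t^2)$, as does the Gaussian $2\times2$ determinant. Hence $X$ is a $(2,2)$-impostor. We know of no such explicit example for larger square matrices.
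\end{example}

In the opposite direction, either symmetry or a second size restores the characterisation. No moment assumptions are needed.

\begin{theorem}\label{ThmRigid}
\begin{enumerate}
\item[(a)] If $X$ is symmetric and \eqref{Wilks} holds for one pair $(n,p)$, then $X$ is standard normal.
\item[(b)] If \eqref{Wilks} holds with $p=n$ for two different values $n\ge5$, then $X$ is standard normal.
\end{enumerate}
\end{theorem}

\begin{remark}
To prove Theorem \ref{ThmExist}, we look for $v_\eps$ as a signed mixture of Gaussian functions. The mixing density has to solve a polynomial equation whose linear term is an Abel transform. Inverting this transform loses $(n-1)/2$ derivatives. The main step, Proposition \ref{PropSmooth}, shows that every nonlinear term gains that many derivatives back, so the contraction principle applies.
\end{remark}

\section{Proof of Theorem \ref{ThmExist}}
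Throughout this section, $C$ denotes a constant that may depend on $n$, on $\eta$, on the number of indices in a configuration and on the order of a derivative.

\subsection{Gaussian mixtures}
\begin{definition}[$\langle\,\cdot\,\rangle_s$]
Let $G$ be a standard Gaussian $n\times n$ matrix with rows $G_i$. For $s\ge0$, put
\[
\langle Y\rangle_s=\E\bigl[Y|\det G|^s\bigr]\big/\,\E|\det G|^s .
\]
\end{definition}

Append $n-p$ standard Gaussian columns to $U$. The absolute determinant of the result is $\det(U^TU)^{1/2}$ times an independent factor $\chi_{n-p}\cdots\chi_1$. It is therefore enough to find $u=\eps xh+v_\eps$ with $\sup|u|<1$ and
\begin{equation}\label{Goal}
\Bigl\langle\prod_{i\le n,\ j\le p}\bigl(1+u(G_{ij})\bigr)\Bigr\rangle_s=1\qquad\text{for all }s\ge0 .
\end{equation}
Indeed, the case $s=0$ shows that $\varphi(1+u)$ has total mass one. The cases $s>0$ then give \eqref{Wilks}, by uniqueness of the Mellin transform.

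\begin{definition}[Configurations, $q_i,\omega,\ell,\Omega$]
A \textbf{configuration} is a finite nonempty set of indices $\nu$. Each index has a row $i(\nu)\in\{1,\dots,n\}$, a unit vector $y_\nu\in\R^n$ and a variable $\lambda_\nu=e^{t_\nu}$. Put
\[
\Lambda_i=\sum_{i(\nu)=i}\lambda_\nu y_\nu y_\nu^T,\qquad Q_i=I+\Lambda_i .
\]
For an orthogonal matrix $O$ with rows $O_i$, let $V_j$ be the span of $O_1,\dots,O_j$. Let $D_i(j)$ be the determinant of the compression $Q_i|_{V_j}$, with $D_i(0)=1$. We define
\[
q_i=\frac{D_i(i)}{D_i(i-1)},\qquad
\omega_i=\frac{q_i^{(i-1)/2}}{D_i(i-1)^{1/2}},\qquad
\omega=\prod_i\omega_i,\qquad
\ell=\prod_iq_i-1,\qquad
\Omega=\frac{\prod_\nu(1+\lambda_\nu)}{1+\ell}.
\]
\end{definition}

Let $dO$ be the Haar probability measure. The next lemma comes from the classical Bartlett decomposition. For another treatment of Gaussian rows with different covariances, see \cite{KZ}.

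\begin{lemma}\label{LemGS}
The measure $\omega\,dO$ is a probability measure, and
\[
\bigl\langle e^{-\frac12\sum_iG_i^T\Lambda_iG_i}\bigr\rangle_s=\int(1+\ell)^{-(n+s)/2}\,\omega\,dO .
\]
\end{lemma}
\begin{proof}
The Gram--Schmidt process gives $G_i=\sum_{j\le i}\tau_{ij}O_j$. Under $\langle\,\cdot\,\rangle_s$, the matrix $O$ is Haar distributed, $\tau_{ii}\sim\chi_{n+s-i+1}$, the other $\tau_{ij}$ are standard normal, and all of these are independent. Averaging the $i$-th factor over $\tau_{ij}$ with $j<i$ gives $D_i(i-1)^{-1/2}e^{-(q_i-1)\tau_{ii}^2/2}$. Averaging over $\tau_{ii}$ then gives $\omega_i\,q_i^{-(n+s)/2}$.

Next, $\omega_i=\det(Q_i|_{V_i})^{-1/2}\bigl(O_i^T(Q_i|_{V_i})^{-1}O_i\bigr)^{-i/2}$. This is the density, on the unit sphere of $V_i$, of the direction of a Gaussian vector with covariance $Q_i|_{V_i}$. Integrating out $O_1,O_2,\dots,O_n$ in this order gives $\int\omega\,dO=1$.
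\end{proof}

\begin{definition}[$\psi,K_w$]
Put $\psi=\log\ell$. For an integrable function $w$ of $t=(t_\nu)$, let $K_w$ be the image of the signed measure $w(t)\,\omega\,dt\,dO$ under $\psi$.
\end{definition}

By Lemma \ref{LemGS},
\begin{equation}\label{Kw}
\Bigl\langle\int w(t)\,e^{-\frac12\sum_iG_i^T\Lambda_iG_i}\,dt\Bigr\rangle_s=\int(1+e^x)^{-(n+s)/2}K_w(dx).
\end{equation}
The left side determines $K_w$, by uniqueness of the Laplace transform. Hence \emph{$K_w$ does not change when the rows are permuted}.

\begin{definition}[$Z,Z',\Pi,\ell'$]
Fix a \textbf{distinguished} index $*$ and permute the rows so that $i(*)=1$. Put
\[
Z=\sum_\nu\partial_{t_\nu},\qquad Z'=Z-\partial_{t_*},\qquad\Pi=Z'\psi,\qquad\ell'=\ell|_{\lambda_*=0}.
\]
\end{definition}

\begin{lemma}\label{LemIneq}
We have $\Omega\ge1$ and $O_i^T\Lambda_iO_i\le\Omega\,(q_i-1)$. In particular, $\ell>0$ almost everywhere. Wherever $\ell>0$,
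\begin{enumerate}
\item[(a)] $Z\psi\ge1/\Omega$;
\item[(b)] $\Omega\Pi\ge\ell'/\ell$, and $\Omega\Pi\ge1-1/q_i$ for $i\ge2$;
\item[(c)] $\Pi\le n$, and $|Z'^a\psi|\le C\Pi$ for $a\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\prod_\nu(1+\lambda_\nu)\ge\prod_i\det Q_i\ge\prod_iD_i(i)$, we have $\Omega\ge\prod_iD_i(i-1)\ge1$. Replace $\Lambda_i$ by $\sigma\Lambda_i$ and diagonalise $\Lambda_i|_{V_{i-1}}$. The Schur complement formula gives
\[
q_i=1+\sum_l\frac{c_l\,\sigma}{1+\gamma_l\sigma},\qquad c_l\ge0,\qquad\sum_lc_l=O_i^T\Lambda_iO_i .
\]
Here each $\gamma_l$ is zero or an eigenvalue of $\Lambda_i|_{V_{i-1}}$, so $1\le1+\gamma_l\le\Omega$. The field $Z$ acts as $\sigma\partial_\sigma$ at $\sigma=1$. Term by term, we obtain
\[
O_i^T\Lambda_iO_i\le\Omega\,(q_i-1),\qquad Zq_i\le q_i-1\le\Omega\,Zq_i,\qquad|Z^aq_i|\le C\,Zq_i\quad(a\ge1).
\]
Now $\Omega\,Z\ell\ge(1+\ell)\sum_i(1-1/q_i)\ge\ell$, which is (a).

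Put $q_1'=q_1|_{\lambda_*=0}$ and $\hat q=q_2\cdots q_n$. Then $Z'^aq_1=q_1'-1$ for $a\geq1$, while $Z'=Z$ on the other $q_i$. As in (a), $\Omega\,Z\hat q\ge\hat q-1$. Hence
\[
\Omega\,Z'\ell\ge\hat q\,(q_1'-1)+\hat q-1=\ell' .
\]
Also $\Pi\ge Z'\ell/(1+\ell)\ge Zq_i/q_i$ for $i\ge2$. This proves (b).

Finally, $Z'\ell\le(1+\ell)\sum_i(1-1/q_i)\le n\ell$, and the Leibniz rule gives $|Z'^a\ell|\le C\,Z'\ell$. These two bounds imply (c).
\end{proof}

\subsection{Two quadratic forms}
Call a row \emph{empty} if it carries no index. Place the empty rows directly after row $1$, and let
\[
d=\max(2,\ 1+\text{number of empty rows}).
\]
Then the rows $d+1,\dots,n$ are nonempty. Moreover, either the rows $2,\dots,d$ are all empty, or $d=2$.

Fix $O_{d+1},\dots,O_n$ and write $V=V_d$ and $g=O_1$. In this subsection, $Q_1,Q_2,\Lambda_1,\Lambda_2$ stand for their compressions to $V$, and $M[g]=g^TMg$. In both of the above cases,
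\[
q_2\cdots q_d=\frac{\det Q_2}{Q_2[g]},\qquad
\omega=\rho(t,g):=\frac{(\det Q_2)^{1/2}}{Q_2[g]^{d/2}}\prod_{i>d}\omega_i .
\]
Put $D^+=\prod_{i>d}D_i(i)$ and $D^-=\prod_{i>d}D_i(i-1)$. Then $\ell=R[g]/S[g]$, where
\begin{equation}\label{RS}
S=D^-Q_2,\qquad
R=D^+(\det Q_2)\,\Lambda_1+(D^+-D^-)(\det Q_2)\,I+D^-\bigl((\det Q_2)I-Q_2\bigr).
\end{equation}

Both $R$ and $S$ are polynomials in the $\lambda_\nu$ with positive semidefinite coefficients. Indeed, by the Cauchy--Binet formula, the coefficients of $D_i(j)$ are Gram determinants of the projections of the $y_\nu$ to $V_j$, and these increase with $j$. The last bracket in \eqref{RS} is zero if row $2$ is empty, and it equals $\operatorname{adj}\Lambda_2+(\det\Lambda_2)I$ if $d=2$.

The matrix $S$ does not involve $\lambda_*$. With $R'=R|_{\lambda_*=0}$, we have $\ell'=R'[g]/S[g]$ and $R-R'=zz^T$ for some vector $z$.

We extend $\psi$ and $\rho$ to $g\in V\setminus\{0\}$ by these formulae, so that they are homogeneous of degrees $0$ and $-d$. We work on the set where $R[g]>0$.

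\begin{definition}[$H,L,\Theta$]
With $\nabla$ the gradient in $g$, put
\[
H=\frac{R}{R[g]}+\frac{S}{S[g]},\qquad
L=Z'+(H^{-1}\nabla\psi)\cdot\nabla,\qquad
\Theta=L\psi=\Pi+H^{-1}[\nabla\psi].
\]
\end{definition}

Neither $L$ nor $\Theta$ depends on the choice of linear coordinates on $V$. Call such coordinates \textbf{adapted} to a point $(t_0,g_0)$ if $H=I$ there. In adapted coordinates $|g_0|=\sqrt2$. By positivity of the coefficients, the matrices $R/R[g_0]$ and $S/S[g_0]$ and all their $t$-derivatives at $t_0$ have norm at most $C$. Also, $\rho$ is a product of powers of $S[g]$ and of polynomials in the $\lambda_\nu$ with nonnegative coefficients. Consequently, at $(t_0,g_0)$, every partial derivative of $H^{-1}$ is bounded by $C$, and so is every derivative of positive order of $\psi$ and $\log\rho$.

Call a function \textbf{regular} if at each point, in coordinates adapted to that point, the function and each of its partial derivatives are bounded by a constant $C$. Regular functions form an algebra that is stable under $Z$ and $L$. It contains $Z\psi$, $\Theta$, $Z\log\rho$, $L\log\rho$ and $\dv L$.

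\begin{lemma}\label{LemL}
Wherever $\Theta>0$, we have $|L^i\Theta|\le C\,\Theta$ for every $i\ge0$.
\end{lemma}
\begin{proof}
Use coordinates adapted to a point $(t_0,g_0)$ where $\Theta=\delta^2$, and note that $\delta\le C$. We claim that at this point
\begin{equation}\label{Aniso}
|\nabla^bZ'^a\psi|\le C\delta^{2-b}\qquad\text{for }(a,b)\ne(0,0).
\end{equation}
This is clear for $b\ge2$ and for $(a,b)=(0,1)$. For $b=0$ it is Lemma \ref{LemIneq}(c).

For $b=1$ and $a\ge1$ we use the argument of Glaeser's inequality. On the ball $|g-g_0|\le1/2$, the numbers $R[g]$ and $S[g]$ change only by bounded factors. So the functions $\Pi$ and $C\Pi+Z'^a\psi$ have bounded second derivatives on this ball. They are nonnegative, and they are $O(\delta^2)$ at $g_0$. Taylor's formula, with a step equal to a small multiple of $\delta$, shows that their gradients at $g_0$ are $O(\delta)$. This proves \eqref{Aniso}.

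Now substitute $g=g_0+\delta\tilde g$ and $\psi=\delta^2\tilde\psi$. Then $L=Z'+(H^{-1}\nabla_{\tilde g}\tilde\psi)\cdot\nabla_{\tilde g}$. By \eqref{Aniso}, all derivatives of positive order of $\tilde\psi$ along $Z'$ and $\tilde g$ are bounded at the point. Hence $|L^{i+1}\tilde\psi|\le C$.
\end{proof}

\subsection{Volume of the stationary set}
\begin{lemma}\label{LemHaar}
Let $0\le m\le n-2$ and let $z_1,\dots,z_m\in\R^n$ be nonzero. The Haar probability that $|O_i\cdot z_i|\le1$ for all $i\le m$ is at most $C/\prod_i|z_i|$.
\end{lemma}
\begin{proof}
We use induction on $m$, for all $n$ at once. Let $\vartheta_i$ be the angle between $O_1$ and $z_i$. Given $O_1$, the induction hypothesis in $O_1^\perp$ bounds the probability of the other constraints by $C/\prod_{i\ge2}(|z_i|\sin\vartheta_i)$. For $m\ge2$ we have $\prod_{i\ge2}(\sin\vartheta_i)^{-1}\le\sum_{i\ge2}(\sin\vartheta_i)^{-(m-1)}$.

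The slab $|O_1\cdot z_1|\le1$ has measure at most $C/|z_1|$. Its intersection with $\{\sin\vartheta_i\le\sigma\}$ has measure at most $C\sigma^{n-2}/|z_1|$. Since $m-1<n-2$, summation over dyadic $\sigma$ completes the proof.
\end{proof}

From now on, $\beta=1/2$ if $n\ge3$, and $\beta=0$ if $n=2$.

\begin{proposition}\label{PropVol}
For all $t$ and all $\delta>0$,
\[
\int_{\Omega^2\Theta\le\delta^2}\omega\,dO\le C\,\delta^{n-1}\prod_{\nu\ne*}(1+\lambda_\nu^{-\beta}).
\]
\end{proposition}
\begin{proof}
We may assume $\delta\le1/2$. Suppose that $\Omega^2\Theta\le\delta^2$.

\emph{The last $n-d$ rows.} For $i>d$, Lemma \ref{LemIneq} gives $1-1/q_i\le\delta^2/\Omega$. Hence $q_i\le2$ and $O_i^T\Lambda_iO_i\le2\delta^2$. These conditions involve only $O_{d+1},\dots,O_n$, and they imply $\omega_i\le C$. Choose an index $\nu(i)$ in each of these rows. By Lemma \ref{LemHaar}, the conditions have probability at most $C\delta^{n-d}\prod_{i>d}\lambda_{\nu(i)}^{-1/2}$ under $\omega\,dO$. For $n=2$ there are no such rows.

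\emph{The first row.} Fix $O_{d+1},\dots,O_n$. Choose coordinates on $V$ with $S=I$ and normalise $|g|=1$. The formula for $\rho$ shows that $g$ is now uniform on the sphere. We have $H=(R+\ell)/\ell$ and $\nabla\psi=2(R-\ell)g/\ell$, so
\begin{equation}\label{Eig}
\delta^2\ge H^{-1}[\nabla\psi]\ge4\,\bigl|(R+\ell)^{-1}(R-\ell)g\bigr|^2 .
\end{equation}
By Lemma \ref{LemIneq}(b), $R'[g]\le\delta^2\ell$. Since $0\le R'\le R$, we also have $\|(R+\ell)^{-1}R'^{1/2}\|\le\ell^{-1/2}$. Therefore $|(R+\ell)^{-1}R'g|\le\delta$. The identity
\[
g=(R+\ell)^{-1}\bigl(2zz^Tg+2R'g-(R-\ell)g\bigr)
\]
now shows that $g$ is within $3\delta$ of the span of $(R+\ell)^{-1}z$.

By \eqref{Eig}, some eigenvalue $\mu$ of $R$ satisfies $|\mu-\ell|\le\frac\delta2(\mu+\ell)$. Then $\mu>0$ and $\|(R+\mu)^{-1}(R+\ell)-I\|\le2\delta$. Thus $g$ is within $C\delta$ of the span of $(R+\mu)^{-1}z$. There are at most $d$ such spans, and they do not depend on $g$. So the conditional probability is at most $C\delta^{d-1}$.
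\end{proof}

\subsection{Smoothing}
\begin{definition}[{$\|\cdot\|_\theta,[w]_j$}]
Put $J=8n+1$, $\alpha=2J+2n$ and $\varpi_\theta(x)=e^{\alpha x}+e^{-\theta x}$. For a function or a measure $f$ on $\R$, let $\|f\|_\theta=\int\varpi_\theta|f|$. This norm is submultiplicative under convolution. We also put
\[
[w]_j=\sum_{a\le j,\ b\le n}\int|Z'^bZ^aw|\;\varpi_0(t_*)\prod_{\nu\ne*}\varpi_\beta(t_\nu)\,dt .
\]
\end{definition}

Below, $w$ always has weak derivatives up to order $J$ that are integrable against this weight. Since $\Omega\ge1$, we have $\|K_w\|_0\le C[w]_0$.

\begin{proposition}\label{PropSmooth}
Let $T\ge1$ and $0\le j\le J-n$. Let $\kappa$ be smooth, with $\|\kappa^{(a)}\|_0\le T^{a-J}$ for $0\le a\le J$. Then, for any choice of the distinguished index,
\[
\|\kappa^{(J)}*K_w\|_0\le C\,T^{-j-(n-1)/2}\,[w]_j .
\]
\end{proposition}
\begin{proof}
Test the left side against a function $f$ with $|f|\le\varpi_0$, and put $F(x)=\int f(x+x')\kappa(x')\,dx'$. We have to bound
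\[
\mathcal I=\int F^{(J)}(\psi)\,w\,\omega\,dt\,dO,\qquad\text{given that}\qquad|F^{(a)}(\psi)|\le CT^{a-J}(1+\ell)^\alpha .
\]
By approximation, we may take $F$ and $w$ smooth and compactly supported. The integrand then vanishes near $R[g]=0$.

Fix $O_{d+1},\dots,O_n$ and integrate by parts $j$ times with the field $Z/Z\psi$. This replaces the integrand by
\[
\sum_{a\le j}F^{(J-j)}(\psi)\,P_a\,(Z^aw)\,\rho,
\]
where each $P_a$ is a polynomial in $1/Z\psi$ of degree at most $2j$ with regular coefficients. By Lemma \ref{LemIneq}(a), $|L^bP_a|\le C\Omega^{2J}$ for $b\le n$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split the integral using $\chi(T\Theta)$ and $1-\chi(T\Theta)$. We bound the first part directly. In the second part we integrate by parts $n$ times with the field $L/\Theta$. This is legitimate on the sphere, because the divergence of a vector field on $V\setminus\{0\}$ that is homogeneous of degree $1-d$ integrates to zero over the sphere. Each step lowers the order of the derivative of $F$ by one and applies the operator
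\[
Y\longmapsto-\frac1\Theta\Bigl(LY+\Bigl(\dv L+L\log\rho-\frac{L\Theta}\Theta\Bigr)Y\Bigr)
\]
to the factor multiplying $\rho$. By Lemma \ref{LemL}, all $L$-derivatives of $L\Theta/\Theta$ and of $\chi(T\Theta)$ are bounded. On functions of $t$ alone, $L=Z'$. Adding the two parts, we get
\[
|\mathcal I|\le CT^{-j}\sum_{a\le j,\ b\le n}\int|Z'^bZ^aw|\int\frac{(1+\ell)^\alpha\,\Omega^{2J}}{(1+T\Theta)^n}\,\omega\,dO\,dt .
\]
By the choice of $\alpha$, the fraction is at most $(1+T\Omega^2\Theta)^{-n}\prod_\nu(1+\lambda_\nu)^\alpha$. Proposition \ref{PropVol}, summed over dyadic $\delta\ge T^{-1/2}$, gives
\[
\int(1+T\Omega^2\Theta)^{-n}\,\omega\,dO\le CT^{-(n-1)/2}\prod_{\nu\ne*}(1+\lambda_\nu^{-\beta}).
\]
The proposition follows.
\end{proof}

We also need some extra decay of $K_w$ at $-\infty$. Say that an index $\nu$ \emph{sits at} $(i,j)$ if $i(\nu)=i$ and $y_\nu$ is the $j$-th coordinate vector.

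\begin{lemma}\label{LemTail}
If two indices sit at different positions, then
\[
\|K_w\|_{4\beta/3}\le C\int|w|\prod_\nu\varpi_\beta(t_\nu)\,dt .
\]
\end{lemma}
\begin{proof}
Since $\Omega\ge1$, only the case $n\ge3$ and the term $\ell^{-2/3}$ on $\{\ell\le1\}$ need an argument. On this set $\omega\le C$. Let $\nu$ and $\nu'$ sit at $(i,j)$ and $(i',j')$. Lemma \ref{LemIneq} gives
\[
\ell^{-2/3}\le\Omega^{2/3}(\lambda_\nu\lambda_{\nu'})^{-1/3}\,|O_{ij}O_{i'j'}|^{-2/3},
\]
and $\Omega^{2/3}(\lambda_\nu\lambda_{\nu'})^{-1/3}$ is bounded by a constant times the product of the weights.

It remains to see that $|O_{ij}O_{i'j'}|^{-2/3}$ is integrable. If the two entries share a row or a column, this is a convergent Dirichlet integral. Otherwise, given $O_i$, the entry $O_{i'j'}$ is $(1-O_{ij'}^2)^{1/2}$ times a coordinate of a uniform point of $S^{n-2}$. For a third column $l$ we have $1-O_{ij'}^2\ge O_{il}^2$, which returns us to the first case.
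\end{proof}

\subsection{The linear term and the odd factors}
For a single index sitting at $(1,1)$, we have $\omega=1$ and $\ell=\lambda O_{11}^2$. So $K_w=B*w$, where $B$ is the density of $\log O_{11}^2$. Write $\hat f(z)=\int e^{zx}f(x)\,dx$. Then
\[
M(z):=\frac1{\hat B(z)}=\frac{\Gamma(1/2)\,\Gamma(z+n/2)}{\Gamma(n/2)\,\Gamma(z+1/2)},
\]
and $M$ extends holomorphically to $\operatorname{Re}z>-1$. We invert the convolution by a Littlewood--Paley decomposition.

\begin{definition}[$\kappa_T$]
For $T\in\{1,2,4,\dots\}$, define the real function $\kappa_T$ by $\hat\kappa_T=M\Delta_T$, where
\[
\Delta_1(z)=e^{-z^{4J}},\qquad\Delta_T(z)=e^{-(z/T)^{4J}}-e^{-(2z/T)^{4J}}\quad(T\ge2).
\]
For $T\ge2$ and $-J\le i<0$, let $\kappa_T^{(i)}$ be the antiderivative with transform $(-z)^i\hat\kappa_T(z)$.
\end{definition}

Note that $\sum_T\Delta_T=1$, and that $\Delta_T$ vanishes to order $4J$ at the origin when $T\geq2$.

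\begin{lemma}\label{LemKer}
For $0\le\theta\le2/3$, we have $\|\kappa_T^{(i)}\|_\theta\le CT^{i+(n-1)/2}$. This holds for $0\le i\le J$, and also for $-J\le i<0$ when $T\ge2$.
\end{lemma}
\begin{proof}
On the strip $-2/3\le\operatorname{Re}z\le\alpha$, Stirling's formula gives $|M|\le C(1+|z|)^{(n-1)/2}$ and $|M'|\le C(1+|z|)^{(n-3)/2}$. Thus, on each vertical line of the strip, $z^i\hat\kappa_T$ has $L^2$ norm at most $CT^{i+n/2}$, and its derivative has $L^2$ norm at most $CT^{i+n/2-1}$. Apply Plancherel's theorem and the inequality $\|f\|_{L^1}^2\le C\|f\|_{L^2}\|xf\|_{L^2}$ to $f=e^{\sigma x}\kappa_T^{(i)}$, with $\sigma=\alpha$ and $\sigma=-\theta$.
\end{proof}

\begin{corollary}\label{CorKey}
For dyadic $T\ge2$, $0\le i\le J$ and $0\le j\le7n+1$,
\[
\|\kappa_T^{(i)}*K_w\|_0\le CT^{i-j}[w]_j .
\]
The same bound holds for $T=1$.
\end{corollary}
\begin{proof}
For $T\ge2$, apply Proposition \ref{PropSmooth} to a constant multiple of $T^{-i-(n-1)/2}\kappa_T^{(i-J)}$. For $T=1$, use $\|K_w\|_0\le C[w]_0$.
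\end{proof}

An odd function is not a mixture of centered Gaussians. However, a product of two of our odd factors is one.

\begin{lemma}\label{LemOdd}
There is a smooth function $W$ on $\R^3$, all of whose derivatives are integrable against $\prod_{l=1}^3\varpi_\beta(t_l)$, such that
\[
x_1h(x_1)\,x_2h(x_2)=\int W(t)\exp\Bigl(-\tfrac12\Bigl(e^{t_1}x_1^2+e^{t_2}x_2^2+e^{t_3}\tfrac{(x_1+x_2)^2}2\Bigr)\Bigr)dt .
\]
\end{lemma}
\begin{proof}
Choose $0<c_0<\min\operatorname{supp}\eta$ and a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[c_0,\infty)$. Integration by parts gives
\[
\xi=\int_0^\infty e^{-c\xi}\bigl(\xi^2\chi(c)-\chi''(c)\bigr)dc,\qquad
x^2h(x)=2\int_0^\infty e^{-\lambda x^2/2}\eta'(\lambda)\,d\lambda .
\]
Take $\xi=x_1x_2=\frac12\bigl((x_1+x_2)^2-x_1^2-x_2^2\bigr)$. Then $x_1h(x_1)\,x_2h(x_2)$ is the integral of $e^{-(\lambda_1x_1^2+\lambda_2x_2^2+c(x_1+x_2)^2)/2}$ against
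\[
\bigl(4\chi(c)\,\eta'(\lambda_1+c)\,\eta'(\lambda_2+c)-\chi''(c)\,\eta(\lambda_1+c)\,\eta(\lambda_2+c)\bigr)\,d\lambda_1\,d\lambda_2\,dc .
\]
Substitute $\lambda_1=e^{t_1}$, $\lambda_2=e^{t_2}$ and $2c=e^{t_3}$. On the support of the resulting $W$, the variables $t_1,t_2$ are bounded and $t_3$ is bounded above. Every derivative of $W$ is $O(e^{t_3})$.
\end{proof}

\subsection{Conclusion}
\begin{definition}[$\mathcal X$]
Let $\mathcal X$ be the Banach space of sequences $\mathbf w=(w_T)_{T=1,2,4,\dots}$ of real functions on $\R$, with norm
\[
\sup_T\ \max_{0\le i\le J}\ T^{-i}\bigl(T^{7n}\|w_T^{(i)}\|_0+T^{n+1}\|w_T^{(i)}\|_\beta\bigr).
\]
To $\mathbf w$ we attach $w=\sum_Tw_T$ and $v(x)=\int\exp(-e^tx^2/2)\,w(t)\,dt$.
\end{definition}

The function $v$ is even and continuous, and $\sup|v|\le C\|\mathbf w\|$. Put $u=\eps xh+v$ and expand the product in \eqref{Goal}. A term with an odd number of factors $xh$ in some row has mean zero, as we see by changing the sign of that row. In each other term, pair these factors within their rows and use Lemma \ref{LemOdd}.

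A term with $a$ pairs and $c$ factors $v$ then has the form \eqref{Kw}. Its configuration has $3a+c$ indices, and its density is $\eps^{2a}$ times a tensor product of copies of $W$ and $w$. Let $K(\eps,\mathbf w)$ be the sum of the measures of all terms with $2a+c\ge2$. The $np$ linear terms are equal by symmetry. So \eqref{Goal} follows from
\begin{equation}\label{FixEq}
np\;B*w+K(\eps,\mathbf w)=0 .
\end{equation}

\begin{proposition}\label{PropMulti}
Consider a term with $2a+c\ge2$. Omit the factor $\eps^{2a}$ and allow a different element of $\mathcal X$ in each of its $c$ even factors. If $K$ is the resulting measure, then $(\kappa_T*K)_T$ is a bounded $c$-linear function of these elements, with values in $\mathcal X$.
\end{proposition}
\begin{proof}
Let the $c$ elements have norm at most one, and expand each of them into its pieces. For a given tuple of pieces $w_{T_\nu}$, \emph{distinguish an index with the largest $T_\nu$}. If $c=0$, distinguish any index and put $T_*=1$. Let $\tilde w$ be the density belonging to this tuple.

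In $[\tilde w]_j$, the derivatives $Z$ cost at most $CT_*^j$. The derivatives $Z'$ miss the distinguished factor and cost at most $C\prod_{\nu\ne*}T_\nu^n$, where the product runs over the even factors. Hence
\[
[\tilde w]_j\le C\,T_*^{\,j-7n}\prod_{\nu\ne*}T_\nu^{-1}.
\]
Use Corollary \ref{CorKey} with $j=0$ if $T_*\ge T$, and with $j=7n+1$ otherwise. Summing over all tuples gives
\[
\|\kappa_T^{(i)}*K\|_0\le CT^i\sum_{T_*}T_*^{-7n}\min\bigl(1,(T_*/T)^{7n+1}\bigr)\le CT^{i-7n}.
\]
The configuration has two indices sitting at different positions. So Lemmas \ref{LemTail} and \ref{LemKer} give $\|\kappa_T^{(i)}*K\|_{4\beta/3}\le CT^{i+(n-1)/2}$. Since $\varpi_\beta\le C\varpi_0^{1/4}\varpi_{4\beta/3}^{3/4}$, H\"older's inequality yields
\[
\|\kappa_T^{(i)}*K\|_\beta\le CT^{\,i-7n/4+3(n-1)/8}\le CT^{\,i-n-1}.\qedhere
\]
\end{proof}

Now consider the map
\[
\mathbf w\longmapsto\Bigl(-\frac1{np}\,\kappa_T*K(\eps,\mathbf w)\Bigr)_T .
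\]
By Proposition \ref{PropMulti}, it is a continuous polynomial in $(\eps,\mathbf w)$ whose terms all have degree at least two. On the ball $\|\mathbf w\|\le|\eps|$, it has norm at most $C\eps^2$ and Lipschitz constant at most $C|\eps|$. For small $\eps$, it therefore has a fixed point of norm $O(\eps^2)$.

Summing the Fourier transforms of the $w_T$ gives $np\,\hat w=-M\hat K$ on the imaginary axis, which is \eqref{FixEq}. As $xh(x)$ is bounded, $\sup|u|<1$ for small $\eps$. Finally, the odd part $\eps xh$ of $u$ is nonzero, so the density $\varphi(1+u)$ is not $\varphi$. This proves Theorem \ref{ThmExist}.\qed

\section{Proof of Theorem \ref{ThmRigid}}
\subsection{The first odd moment}
\begin{lemma}\label{LemMom}
Suppose that \eqref{Wilks} holds for some $(n,p)$. Then all moments of $X$ are finite. Let $r$ be the least odd number with $m_r\ne0$, or $r=\infty$ if there is none. Then $m_k=(k-1)!!$ for every even $k<2r$.
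\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $\det(U^TU)$ is a quadratic polynomial in any one entry. Its leading coefficient is the Gram determinant of $U$ with the row and column of that entry deleted. This coefficient is nonzero with positive probability, since otherwise $\det(U^TU)$ would vanish almost surely. Fubini's theorem now shows that $X$ has all moments.

Let $k<2r$ be even, and assume the claim for smaller even orders. Every monomial of $\det(U^TU)^{k/2}$ has degree $k$ in each column. If it has an odd exponent, then it has two in the same column. One of them is less than $r$, so the monomial has mean zero. Thus $f_k(n,p)$ does not change when $X$ is multiplied by an independent random sign. After this change, all moments of order less than $k$ are Gaussian.

Now replace the entries by Gaussian ones, one at a time. Each step changes the expectation by $(k-1)!!-m_k$ times a nonnegative number, and this number is positive in the last step. The total change is zero, so $m_k=(k-1)!!$.
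\end{proof}

The normal law is determined by its moments, so part (a) follows.

\begin{proof}[Proof of Corollary \ref{CorMom}]
In Theorem \ref{ThmExist}, choose $\eta$ with $\int(1+\lambda)^{-3/2}\eta\,d\lambda=0$ and $3\int(1+\lambda)^{-5/2}\eta\,d\lambda=1$. Then $m_1=0$ and $m_3=\eps$. Lemma \ref{LemMom} gives $m_2=1$ and $m_4=3$.
\end{proof}

For part (b), suppose that $X$ is an $(n,n)$-impostor for two values $n\ge5$. By \eqref{Fortet}, we have $\mu_2>0$ and $(1+nm_1^2/\mu_2)^{1/n}=1/\mu_2$ for both values. The left side strictly decreases in $n$ unless $m_1=0$. Hence the number $r$ of Lemma \ref{LemMom} is $r=2a+1$ with $1\le a<\infty$.

\begin{definition}[$b,\delta,N,g_n,\rho_n$]
Put $b=m_r^2>0$, $\delta=m_{2r}-(2r-1)!!$ and $N=\frac12\binom{2r}r$. Let $g_n$ be the Gaussian value of $f_{2r}(n)/(n!)^2$, and put
\[
\rho_n=\frac{g_n}{g_{n-1}}=\frac{(n+2)(n+4)\cdots(n+2r-2)}n,\qquad\rho_*=\min_{n\ge1}\rho_n .
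\]
\end{definition}

Let $H_j$ be the monic Hermite polynomials. By Lemma \ref{LemMom}, $m_r=\E H_a(X)H_{a+1}(X)$, and $\E H_j(X)^2=j!$ for $j\le a+1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{bBound}
b\le a!\,(a+1)!.
\end{equation}

\subsection{Generating function}
For $r=3$, the next formula is a special case of the main result of \cite{BLP1}. Its proof follows the permutation tables of \cite{NRR,BLP1}.

\begin{proposition}\label{PropGF}
As formal power series,
\[
F_{2r}(t)=E(t)\sum_{n\ge0}g_nt^n,\qquad\text{where}\qquad E(t)=e^{\delta t}\bigl((1+bt)e^{-bt}\bigr)^N .
\]
\end{proposition}
\begin{proof}
Expand $(\det A)^{2r}$ as a sum over $2r$-tuples of permutations. Each tuple is a union of $2r$ perfect matchings between rows and columns, in which an edge of multiplicity $l$ has weight $m_l$. Weights are multiplicative over connected components, and so are signs because $2r$ is even. Hence $\log F_{2r}$ is the generating function of the connected tuples.

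In a tuple of nonzero weight, each vertex has either only even multiplicities or exactly two edges, both of multiplicity $r$. This leaves three kinds of components.
\begin{itemize}
\item Components whose multiplicities are all even and less than $2r$. They have their Gaussian weight.
\item A single edge. Its contribution exceeds the Gaussian one by $\delta t$.
\item A cycle through $j\ge2$ rows and $j$ columns. There are $j!\,(j-1)!/2$ such cycles, and $2N$ ways to divide the permutations between the two matchings of a cycle. The weight is $b^j$, and the sign is $(-1)^{j-1}$ because $r$ is odd.
\end{itemize}
The cycles contribute $N\sum_{j\ge2}(-1)^{j-1}(bt)^j/j=N(\log(1+bt)-bt)$ in total.
\end{proof}

\subsection{Estimates}
\begin{lemma}\label{LemRho}
We have
\[
\frac b{\rho_*}\le\frac6{35},\qquad\frac{Nb^2}{\rho_*^2}\le0.3,\qquad\frac{(N-1)b}{\rho_4}\le\frac32 .
\]
For $n\ge5$ and $1\le i<n$,
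\[
\rho_n-\rho_{n-1}\ge\rho_*/20,\qquad|\rho_n-\rho_{n-i}|\le i\,(\rho_n-\rho_{n-1}).
\]
\end{lemma}
\begin{proof}
The sequence $\rho_n$ is convex, being a Laurent polynomial in $n$ with positive coefficients. For $r=3$ we have $\rho_n=n+6+8/n$, $\rho_*=35/3$, $\rho_4=12$, $N=10$ and $b\le2$. For $r\ge5$ we have $\rho_2/\rho_1\ge960/945$, so $\rho_n$ increases and $\rho_*=\rho_1$. For $r=5$, the values are $\rho_1=945$, $\rho_4=1440$, $N=126$ and $b\le12$, so $Nb/\rho_4\le1.05$.

When $r$ grows by two, the bound \eqref{bBound} is multiplied by $(a+1)(a+2)$, and $N$ by less than $16$. At the same time, $\rho_1$ is multiplied by at least $4(a+1)(a+2)$ and $\rho_4$ by at least $16(a+1)(a+2)$. This proves the first three bounds.

Next, $\rho_5/\rho_4\ge21/20$ for all $r$, and convexity gives the fourth bound. Convexity also gives $\rho_n-\rho_{n-i}\le i(\rho_n-\rho_{n-1})$. The difference $\rho_n-\rho_{n-i}$ is negative only if $r=3$, $i=n-1$ and $n\le7$. In that case $\rho_1-\rho_n\le12/5=4(\rho_5-\rho_4)\le i(\rho_n-\rho_{n-1})$.
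\end{proof}

For the moment, regard $\delta$ as a variable and keep $b$ fixed. Write $E(t)=\sum_je_jt^j$. The equation $(1+bt)E'=(\delta-(Nb^2-\delta b)t)E$ gives
\begin{equation}\label{Rec}
e_1=\delta,\qquad e_2=\tfrac12(\delta^2-Nb^2),\qquad(j+1)e_{j+1}=(\delta-jb)e_j-(Nb^2-\delta b)e_{j-1}.
\end{equation}
For $0\le\delta\le b$ we have $e_2<0$. In this range, the coefficient $a_n(\delta)$ of $t^n$ in $E(t)\sum_jg_jt^j$ satisfies, for $n\ge1$,
\begin{equation}\label{an}
a_n(\delta)=g_n+g_{n-1}(\delta+e_2\Phi_n),\qquad\text{where}\qquad
\Phi_n=\sum_{j=2}^n\frac{e_j/e_2}{\rho_{n-1}\cdots\rho_{n-j+1}} .
\end{equation}

\begin{proposition}\label{PropPhi}
Let $0\le\delta\le b$. Then $\frac34\le\rho_{n-1}\Phi_n\le\frac54$ for $n\ge2$, and $\Phi_n>\Phi_{n+1}$ for $n\ge5$.
\end{proposition}
\begin{proof}
Put $\zeta_j=|e_j/e_2|\,\rho_*^{2-j}$, so that $\zeta_2=1$. By \eqref{Rec},
\[
\frac{3e_3}{e_2}=\delta-2b+2\delta\,\frac{Nb^2-\delta b}{Nb^2-\delta^2}\in[-2b,\,b].
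\]
Together with Lemma \ref{LemRho}, this gives $\zeta_3\le0.115$. For $j\ge3$, the recurrence gives $(j+1)\zeta_{j+1}\le\frac6{35}\,j\,\zeta_j+0.3\,\zeta_{j-1}$. By induction,
\[
\zeta_4\le0.09,\qquad\zeta_5\le0.02,\qquad\zeta_j\le0.008\cdot3^{6-j}\quad(j\ge6).
\]
Hence $\sum_{j\ge3}\zeta_j<1/4$, which proves the first claim. We also get $\sum_{j\ge3}(j-1)\zeta_j<0.65$.

For the second claim, write
\[
\rho_n\rho_{n-1}(\Phi_n-\Phi_{n+1})=(\rho_n-\rho_{n-1})+\sum_{j=3}^n\frac{e_j}{e_2}\,\frac{\rho_n-\rho_{n-j+1}}{\rho_{n-2}\cdots\rho_{n-j+1}}-\frac{e_{n+1}/e_2}{\rho_{n-2}\cdots\rho_1}.
\]
By Lemma \ref{LemRho}, for $n\ge5$ this is at least
\[
(\rho_n-\rho_{n-1})\Bigl(1-\sum_{j\ge3}(j-1)\zeta_j-20\,\zeta_{n+1}\Bigr)\ge(\rho_n-\rho_{n-1})(1-0.65-0.16)>0.\qedhere
\]
\end{proof}

\subsection{Conclusion}
Let $n$ be either of the two sizes, and let $\delta_X$ be the value of $\delta$ that belongs to $X$. By Proposition \ref{PropGF}, $a_n(\delta_X)=g_n$, and $a_j(\delta_X)\ge0$ for all $j$.

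We first show that $0<\delta_X<b$. Note that $a_n(\delta+x)=\sum_ja_{n-j}(\delta)\,x^j/j!$. So $a_n$ increases to the right of any point at which all the $a_j$ are nonnegative. By \eqref{an} and Proposition \ref{PropPhi}, $a_n(0)<g_n$. Hence $\delta_X>0$.

The same bounds give $a_j(0)\ge g_j\bigl(1-\frac58Nb^2/\rho_*^2\bigr)>0$ for all $j$, so $a_n$ increases on $[0,\infty)$. Since $\rho_{n-1}\ge\rho_4$,
\[
a_n(b)-g_n\ge g_{n-1}\,b\Bigl(1-\frac58\cdot\frac{(N-1)b}{\rho_4}\Bigr)>0 .
\]
Hence $\delta_X<b$.

We may therefore use \eqref{an} at $\delta=\delta_X$. It says that $\Phi_n=-\delta_X/e_2$ for both sizes. This contradicts the strict monotonicity in Proposition \ref{PropPhi}, and Theorem \ref{ThmRigid} is proved.\qed

\section{Final remarks}
The restriction $n\ge5$ in Theorem \ref{ThmRigid}(b) comes from the sixth moment, for which the ratios $\rho_n=n+6+8/n$ are not monotone at small $n$. We have not decided whether two sizes still suffice when one of them is $2$, $3$ or $4$. We also do not know which pairs of rectangular shapes have a common impostor.

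Our construction is perturbative, so it gives no useful bound on how far from the Gaussian an impostor can be. It would be interesting to know whether the entries can be positive, as in Example 1, for some square size $n\ge3$.

\end{document}
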